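\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\h}{\mathcal H}
\newcommand{\g}{\mathcal L}
\newcommand{\fa}{\mathfrak a}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\na}[1]{\lVert #1\rVert_{\mathfrak a}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Neural Actor-Critic Methods for Monotone Hamilton--Jacobi--Bellman PDEs: Long-Time Convergence and a Sharp Learning Rate Criterion}
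\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-time behavior of the neural actor-critic algorithm of Cohen, Hebner, Jiang and Sirignano for Hamilton--Jacobi--Bellman (HJB) equations. Those authors derived an infinite-width limit flow, showed that its fixed points solve the control problem, and suggested that it should converge when the controlled generators are uniformly strongly monotone. We show that the answer depends on the ratio of the actor's learning rate to the critic's. If this ratio increases to infinity, however slowly, then every trajectory with a bounded actor converges in time average to a solution of the control problem. For coercive running costs and a ratio that grows fast enough, neither boundedness nor averaging is needed. These results require no smallness of the costs, no spectral gap, and no representability of the solution by the kernels. Conversely, for every bound on the ratio, we construct networks and a smooth, uniformly elliptic, uniformly monotone problem for which the flow stays bounded and never approaches its only fixed point. This covers constant learning rates and the classical regime in which the critic is the faster learner.
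\end{abstract}

\section{Introduction}

\subsection{Stochastic optimal control}
Let $\Omega\subset\R^d$ be bounded and open. A controller steers the diffusion $dX_t=b(X_t,u_t)dt+\Phi(X_t,u_t)dW_t$ with actions in $\R^k$. It pays a running cost $c$ until $X$ leaves $\Omega$, and then a cost $g$, both discounted at rate $\gamma\geq0$. Put $\Sigma=\Phi\Phi^\intercal$ and $h(x,a,p)=b(x,a)\cdot p+c(x,a)$. For a feedback control $u$, let
\[
H(u,Q)=\tfrac12\mathrm{Tr}\big(\Sigma(\cdot,u)\,\mathrm{Hess}\,Q\big)+h(\cdot,u,\nabla Q),\qquad \g^uQ=H(u,Q)-\gamma Q .
\]
The HJB equation for the value function is
\begin{equation}\label{hjb}
\inf_{a\in\R^k}\g^aV=0\ \text{ in }\Omega,\qquad V=g\ \text{ on }\partial\Omega .
\end{equation}

Cohen, Hebner, Jiang and Sirignano \cite{CHJS} solve \eqref{hjb} by training two neural networks, a critic $Q$ for the value function and an actor $U$ for the control. Their Theorem 3.10 shows that, as the widths grow, the outputs at each fixed training time approach the solution of
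\begin{equation}\label{flow}
\dot Q_t=\omega_t\,\B\g^{U_t}Q_t,\qquad \dot U_t=-\alpha_t\,\A\,\partial_uH(U_t,Q_t),\qquad (Q_0,U_0)=(\overline g,0).
\end{equation}
Here $\A,\B$ are neural tangent kernel operators, $\alpha,\omega$ are learning rates, and $\overline g$ extends $g$. Their Theorem 3.13 shows that a fixed point of \eqref{flow} solves the control problem, provided that critical points of the Hamiltonian are minimizers.

\subsection{Challenges for a long-time analysis}
Whether \eqref{flow} reaches a fixed point is left open in \cite[Section 3.3]{CHJS}. It is suggested there that convergence should hold under further regularity conditions if the operators $\g^u$ are uniformly strongly negatively monotone in $L^2$.

There are three obstacles. The two networks do not descend a common loss. The operators $\A$ and $\B$ are compact, so neither network relaxes at a uniform rate, whatever the learning rates are. Finally, the control that the actor pursues moves with $\nabla Q_t$ and need not belong to the reproducing kernel Hilbert space of $\A$, so the natural Lyapunov function may be infinite.

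\subsection{Features of this paper}
We analyze \eqref{flow} without modifying it. Let $\rho_t=\alpha_t/\omega_t$. Under uniform monotonicity and the regularity conditions of Section \ref{sec:main}, we prove the following.
\begin{itemize}
\item If $\rho_t\uparrow\infty$, the time-averaged error tends to zero whenever the actor stays bounded (Theorem \ref{thm:fast}). This extends the guarantee of \cite{CHJS} from fixed points to bounded trajectories.
\item If the running cost is coercive and $\rho_t$ grows fast enough, the error itself tends to zero, with no hypothesis on the trajectory (Theorem \ref{thm:coercive}).
\item If $\rho_t$ is bounded, a bounded trajectory can stay away from the solution forever, even for smooth data satisfying all the assumptions of \cite{CHJS} (Theorem \ref{thm:counter}). The suggested convergence therefore fails unless the learning rates are restricted.
\end{itemize}
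Among schedules with a monotone ratio, the first and third results give a necessary and sufficient condition (Corollary \ref{cor:iff}). We also show that uniform monotonicity forces the diffusion matrix to be uncontrolled, so the question of \cite{CHJS} concerns semilinear equations (Proposition \ref{prop:mono}).

\section{Review of Related Convergence Results}

\subsection{Wide networks for PDEs}
The critic in \eqref{flow} follows the Q-PDE algorithm of \cite{QPDE}. That paper proves ergodic convergence in $L^2$ for one fixed strongly monotone operator, and it is the closest positive result to ours. In \eqref{flow} the operator is changed continually by a second network. Global convergence for a class of semilinear PDEs is proved in \cite{SSC} for a single network trained on the squared residual. That proof uses the decrease of the loss, which is not available here. Actor-critic methods on Hilbert state spaces are developed in \cite{Hilbert}, which does not study convergence in training time. The kernel limit itself goes back to \cite{NTK}.

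\subsection{Actor-critic methods with two time scales}
The classical analysis makes the critic the faster learner \cite{KT}. Bhatnagar, Borkar and Guin \cite{BBG} observed that the opposite ordering imitates value iteration, and proved convergence for tabular problems; see \cite{PB} for a linear critic. Our positive results use their ordering. Assuming bounded iterates, as Theorem \ref{thm:fast} does, is customary in the two-time-scale theory \cite{Borkar}. Convergence of other actor-critic flows is proved in \cite{ZL} for controlled diffusions without a network parametrization, and in \cite{ZSS} for entropy-regularized Markov decision processes. These results do not cover \eqref{flow}.

\subsection{Mismatched state distributions}
The actor in \eqref{flow} weights states by a fixed measure instead of the occupation measure. Such a mismatch can lead to a poor policy when the policy class is restricted \cite{Graves,Liu}. In our counterexample the kernels are universal and there is no false fixed point. The failure comes from a sustained oscillation.

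\subsection{Sources of the techniques}
The energy estimate in Lemma \ref{lem:critic}(a) follows the idea of \cite{QPDE}. Comparison with a slowly moving target comes from online learning \cite{Zink}, and the sign condition in Lemma \ref{lem:target} is a form of variational coherence \cite{Coh}. The time-weighted estimate that removes averaging in Theorem \ref{thm:coercive} is modeled on smoothing estimates for monotone flows \cite{Brezis}. The oscillator is built by classical averaging.

\section{The Algorithm and its Long-Time Analysis}\label{sec:main}

Let $\mu$ be the sampling measure, and write $\ip\cdot\cdot$ and $\nor\cdot$ for the inner product and norm of $L^2(\mu)$. Sobolev spaces are denoted by $\h^j$. Feedback controls are bounded and Borel, and $L^uf=\g^uf-c(\cdot,u)$ is the linear part of $\g^u$. The five assumptions of this section hold throughout the paper.

\begin{assumption}[Coefficients]\label{as:coef}
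The measure $\mu$ has a density in $C^1(\overline\Omega)$ that is bounded away from zero. The matrix $\Sigma$ is continuous on $\overline\Omega\times\R^k$, and $\Sigma(\cdot,0)\in C^1(\overline\Omega)$ is uniformly positive definite. We have $b,c\in C^{0,2}(\overline\Omega\times\R^k)$, the functions $b,\partial_ab,\partial_a^2b,\partial_a^2c$ are bounded, and $c$ is bounded below. There are $\overline g\in C^2(\overline\Omega)$ and $\eta\in C_b^3(\R^d)$ such that $\overline g=g$ and $\eta=0$ on $\partial\Omega$, and $\eta>0$ in $\Omega$.
\end{assumption}

This allows the bounded costs of \cite{CHJS} as well as quadratic costs.

\begin{assumption}[Uniform monotonicity]\label{as:mono}
There is $\kappa_0>0$ such that $\ip{f}{L^uf}\leq-\kappa_0\nor f^2$ for all feedback controls $u$ and all $f\in C_c^\infty(\Omega)$.
\end{assumption}

As in \cite[Assumption 9]{QPDE}, only functions that vanish on the boundary are tested. Put $\fa(f,\psi)=\frac12\int\nabla f^\intercal\Sigma(\cdot,0)\nabla\psi\,d\mu$. This is an inner product on $\h^1_0$. Its norm $\na\cdot$ is equivalent to the usual one, and we write $\nor\cdot_{-1}$ for the dual norm.

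\begin{proposition}\label{prop:mono}
The matrix $\Sigma$ does not depend on the action. For a bounded vector field $b_\Sigma$, the pairing $\ip{L^uf}{\psi}$ extends to $f\in\h^1$, $\psi\in\h_0^1$ as
\begin{equation}\label{parts}
\ip{L^uf}{\psi}=-\fa(f,\psi)+\ip{(b(\cdot,u)-b_\Sigma)\cdot\nabla f-\gamma f}{\psi},
\end{equation}
and there is $\kappa>0$ such that
\begin{equation}\label{coer}
\ip{L^uf}{f}\leq-\kappa\na f^2\qquad\text{for all $u$ and all }f\in\h^1_0 .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $v^\intercal(\Sigma(\cdot,a_1)-\Sigma(\cdot,a_2))v>0$ on the support of some nonzero $\phi\in C_c^\infty(\Omega)$. Let $f_n=\phi\,(1+n^{-3/2}\cos(nv\cdot x))$. Let $u_n=a_1$ where the cosine is negative, and $u_n=a_2$ elsewhere. Since $\mathrm{Hess}f_n=-n^{1/2}\phi\cos(nv\cdot x)vv^\intercal+O(1)$,
\[
n^{-1/2}\ip{f_n}{L^{u_n}f_n}\to\frac1{2\pi}\int\phi^2\,v^\intercal\big(\Sigma(\cdot,a_1)-\Sigma(\cdot,a_2)\big)v\,d\mu>0 .
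\]
This contradicts Assumption \ref{as:mono}. Integration by parts now gives \eqref{parts}, and hence $\ip{L^uf}f\leq-\frac12\na f^2+C\nor f^2$. A convex combination of this bound with Assumption \ref{as:mono} gives \eqref{coer} on $C_c^\infty(\Omega)$, and density completes the proof.
\end{proof}

In particular, $\partial_uH(U,Q)=\partial_ah(\cdot,U,\nabla Q)$.

\begin{assumption}[First-order sufficiency]\label{as:fos}
We have $b=\sum_{i=1}^kb_i(x,a_i)$ and $c=\sum_{i=1}^kc_i(x,a_i)$. For each $i$, $x\in\Omega$ and $p\in\R^d$, every critical point of $b_i(x,\cdot)\cdot p+c_i(x,\cdot)$ is a global minimizer.
\end{assumption}

For $k=1$, the case written out in \cite{CHJS}, this is exactly their Assumption 3.11. It does not require convexity.

\begin{assumption}[Solvability]\label{as:sol}
Equation \eqref{hjb} has a solution $V\in C^2(\Omega)\cap C^1(\overline\Omega)$, and the infimum is attained by a feedback control $u^*$.
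\end{assumption}

\subsection{The algorithm}
Fix $\beta\in(\frac12,1)$. The critic is $Q^N=\overline g+\eta Z^N$. The function $Z^N$ and the $k$ coordinates of the actor $U^N$ are separate networks of the form $N^{-\beta}\sum_{i=1}^N\mathsf c^i\sigma(\mathsf w^i\cdot x+\mathsf b^i)$. We use equal widths to lighten the notation.

\begin{assumption}[Networks]\label{as:net}
The activation $\sigma\in C_b^4(\R)$ is non-constant. All units are initialized as independent copies of a triple $(\mathsf c,\mathsf w,\mathsf b)$ of independent variables, where $\mathsf c$ is bounded and centered and $\E[|\mathsf w|^4+|\mathsf b|]<\infty$. As $(\mathsf w,\mathsf b)$ ranges over its support, the functions $\sigma(\mathsf w\cdot x+\mathsf b)$ span a dense subspace of $L^2$, and their products with $\eta$ span a dense subspace of $\h^1_0$.
\end{assumption}

Both density conditions hold when $(\mathsf w,\mathsf b)$ has full support. Indeed, by \cite[Theorem 3]{Hornik}, networks with a bounded non-constant $C^1$ activation approximate any $C^1$ function in $C^1$ on compact sets. One applies this to $\phi$ and $\phi/\eta$ for $\phi\in C_c^\infty(\Omega)$.

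The parameters $\phi$ of the critic and $\theta$ of the actor evolve by
\begin{align*}
\dot\phi&=\omega_tN^{2\beta-1}\int F^N(\g^{U^N}Q^N)\,\nabla_\phi Q^N\,d\mu,&
\dot\theta&=-\alpha_tN^{2\beta-1}\int\psi^N(\partial_uH(U^N,Q^N))\cdot\nabla_\theta U^N\,d\mu .
\end{align*}
The clipping functions $F^N,\psi^N$ are those of \cite{CHJS}. Each is bounded, they have a common Lipschitz constant, and they equal the identity on intervals that increase to $\R$. The operators $\A$ and $\B$ in \eqref{flow} act on $L^2(\mu)$ with kernels
\[
A(x,y)=\E\big[\nabla_{\mathsf c,\mathsf w,\mathsf b}(\mathsf c\sigma(\mathsf w\cdot x+\mathsf b))\cdot\nabla_{\mathsf c,\mathsf w,\mathsf b}(\mathsf c\sigma(\mathsf w\cdot y+\mathsf b))\big],\qquad B(x,y)=\eta(x)\eta(y)A(x,y).
\]
A \emph{schedule} is a pair of positive, bounded, continuous functions $\alpha,\omega$ such that $\tau_t:=\int_0^t\omega_sds\to\infty$.

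\subsection{The limiting training dynamics}
The next two statements adapt \cite[Lemma 3.9 and Theorem 3.10]{CHJS} to unbounded costs.

\begin{lemma}[Existence and a priori bounds]\label{lem:exist}
The flow \eqref{flow} has a unique global solution in $C^2(\overline\Omega)\times C^0(\overline\Omega)$. For a constant $C$ that does not depend on the schedule,
\[
\nor{Q_t}_{C^2}+\omega_t^{-1}\nor{\dot Q_t}_{C^2}+\nor{c(\cdot,U_t)}_{L^1}\leq Ce^{C\tau_t}.
\]
\end{lemma}

\begin{proposition}[Wide limit]\label{prop:wide}
For each $T$, $\sup_{t\leq T}\big(\nor{Q_t^N-Q_t}_{\h^2}+\nor{U^N_t-U_t}\big)\to0$ in probability as $N\to\infty$.
\end{proposition}

Both are proved in Section \ref{sec:proofs}.

\subsection{Long-time analysis of the limit dynamics}
Let $\zeta(x,a)=\g^aV(x)=h(x,a,\nabla V(x))-h(x,u^*(x),\nabla V(x))$. This function is non-negative and vanishes exactly at optimal actions. We measure the error by
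\[
\mathcal E(Q,U)=\nor{Q-V}_{\h^1}^2+\int_\Omega\zeta(x,U(x))\,d\mu(x).
\]

\begin{remark}
The second term controls the performance of the actor. Let $V^u\in\overline g+\h_0^1$ be the weak solution of the policy evaluation equation $\g^uV^u=0$, so that $L^u(V^u-V)=-\zeta(\cdot,u)$. The $\h_0^1$ solution of the adjoint equation with right side $\mathrm{sign}(V^u-V)$ is bounded uniformly in $u$, by \eqref{coer} and the $L^2$ to $L^\infty$ estimate for weak solutions \cite[Theorem 8.15]{GT}. Testing against it gives $\nor{V^u-V}_{L^1}\leq C\int\zeta(\cdot,u)\,d\mu$.
\end{remark}

We say that \emph{the actor is bounded} if $\sup_t(\nor{U_t}+\nor{c(\cdot,U_t)})<\infty$. For the bounded costs of \cite{CHJS}, this only asks that $U_t$ stay bounded in $L^2$.

\begin{theorem}[Convergence with a faster actor]\label{thm:fast}
Suppose that $\rho_t=\alpha_t/\omega_t$ is non-decreasing and tends to infinity. If the actor is bounded, then
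\begin{equation}\label{mean}
\lim_{T\to\infty}\frac1{\tau_T}\int_0^T\omega_t\,\mathcal E(Q_t,U_t)\,dt=0 .
\end{equation}
\end{theorem}

We call the cost \emph{coercive} if $a\cdot\partial_ac(x,a)\geq c_*|a|^2-C$ for some $c_*,C>0$.

\begin{theorem}[Global convergence for coercive costs]\label{thm:coercive}
Suppose that the cost is coercive. There is a continuous non-decreasing function $\rho_*:[0,\infty)\to(0,\infty)$, depending on the problem and the kernels, with the following property. If $\rho_t$ is non-decreasing and $\rho_t\geq\rho_*(\tau_t)$ for all large $t$, then
\[
\lim_{t\to\infty}\mathcal E(Q_t,U_t)=0 .
\]
If the optimal action is unique at almost every $x$, then also $U_t\to u^*$ in $L^2$.
\end{theorem}

One such schedule is given by $\alpha_t=1$ and $\omega_t=\dot\tau_t=1/\rho_*(\tau_t)$. A typical problem has $b=f_0(x)+\sum_if_i(x)\tanh a_i$ and $c=\ell_0(x)+\sum_i\ell_i(x)a_i^2$, with $\ell_1,\dots,\ell_k$ bounded away from zero. By \eqref{parts}, Assumption \ref{as:mono} then holds once $\gamma$ exceeds a number that does not involve $c$ or $g$.

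\begin{theorem}[Failure for bounded ratios]\label{thm:counter}
For every $\overline\rho<\infty$ there are a control problem with $d=k=1$ and smooth data, a smooth activation, and an initial law, satisfying all the assumptions above, such that every schedule with $\sup_t\rho_t\leq\overline\rho$ gives
\[
\sup_{t\geq0}\big(\nor{Q_t}_{C^1}+\nor{U_t}_{C^0}\big)<\infty,\qquad \inf_{t\geq0}\int_\Omega(Q_t-V)\,d\mu>0,\qquad\inf_{t\geq0}\nor{U_t-u^*}>0 .
\]
The only fixed point is $(V,u^*)$, and it satisfies $V-\overline g\in\ran\B$ and $u^*\in\ran\A$. The cost can be chosen bounded, in which case Assumptions 3.1--3.3, 3.5 and 3.11 of \cite{CHJS} hold. It can also be chosen coercive.
\end{theorem}

The three theorems are proved in Section \ref{sec:proofs}. The lower bound on $\int(Q_t-V)d\mu$ excludes even weak convergence to $V$, whether along a subsequence or after time averaging.

\begin{corollary}[Sharp criterion]\label{cor:iff}
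Fix a schedule with monotone ratio. Then \eqref{mean} holds for all problems and networks that satisfy our assumptions and have a bounded actor if and only if $\alpha_t/\omega_t\to\infty$.
\end{corollary}

\begin{proof}
A monotone positive ratio is either bounded or increases to infinity. Apply Theorem \ref{thm:counter} or Theorem \ref{thm:fast}.
\end{proof}

For $\alpha_t\propto(t_0+t)^{-r_1}$ and $\omega_t\propto(t_0+t)^{-r_2}$ with $r_1,r_2\in[0,1]$, the criterion is $r_1<r_2$. The experiments in \cite{CHJS} use both orderings, with exponents $(0.6,0.8)$ and $(0.8,0.6)$.

\begin{corollary}[Finite networks]
In the setting of Theorem \ref{thm:coercive}, for every $\epsilon>0$ and all sufficiently large $t$,
\[
\lim_{N\to\infty}\mathbb P\big(\mathcal E(Q^N_t,U^N_t)>\epsilon\big)=0 .
\]
In the setting of Theorem \ref{thm:fast}, the same holds for the averaged error. In the setting of Theorem \ref{thm:counter}, there is $\epsilon>0$ such that $\mathbb P(\inf_{t\leq T}\mathcal E(Q_t^N,U_t^N)>\epsilon)\to1$ for every $T$.
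\end{corollary}

\begin{proof}
The functional $\mathcal E$ is Lipschitz on bounded subsets of $\h^1\times L^2$, so Proposition \ref{prop:wide} applies.
\end{proof}

\begin{remark}[Scope]
We do not know whether boundedness or averaging can be removed from Theorem \ref{thm:fast} in general. The function $\rho_*$ is not explicit, and we prove no rate of convergence. The activation in Theorem \ref{thm:counter} is designed for the example, so that theorem makes no claim about any particular standard activation.
\end{remark}

\section{A Constructed Control Problem}\label{sec:example}

This section defines the example in Theorem \ref{thm:counter} and checks the assumptions. The control affects the drift only in a thin boundary layer. Costs paid in the interior create a steep value gradient in that layer. The actor responds there, and its kernel carries the response back to the interior, where it creates new costs.

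\subsection{A quadratic oscillator}
The loop just described will imitate the following system. Let $\one=(1,\dots,1)\in\R^n$.

\begin{lemma}\label{lem:osc}
There are $n\in\mathbb N$, a symmetric positive semi-definite matrix $R$ with $R\one=0$, a point $\xi^0\in\R^n$ and $\epsilon_0\in(0,\frac12)$ with the following property. If $\xi\in C^1([0,T];\R^n)$ satisfies $\xi(0)=\xi^0$ and
\[
\dot\xi_l=l\,\big(\xi^\intercal R\xi-\xi_l+d_l(t)\big),\qquad|d_l(t)|\leq\epsilon_0,\qquad l=1,\dots,n,
\]
then $\xi^\intercal R\xi\geq1$ and $\max_l|\xi_l|\leq70$ on $[0,T]$.
\end{lemma}

\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

Let $v_1=\one/\sqrt n,v_2,\dots,v_n$ be an orthonormal eigenbasis of $R$, with eigenvalues $R_1=0,R_2,\dots,R_n$. Fix $\Lambda>\max_iR_i$ and $M_0=70\sqrt n+2$.

\subsection{The coefficients}
Take $\Omega=(-\frac\pi2,\frac\pi2)$ with Lebesgue measure, $\Phi=\sqrt2$, $\gamma=0$, $g=0$ and $\eta=\cos x$. Write $\mathrm d(x)=\frac\pi2-|x|$. Since $\cos^{1/8}$ takes every value in $(0,1)$, we can fix odd functions $\chi_2,\dots,\chi_n\in C_c^\infty(\Omega)$, of unit norm and with disjoint supports, such that
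\begin{equation}\label{bumps}
\big|\Lambda\ip{\chi_i}{\cos^{1/8}\chi_i}-R_i\big|\leq\epsilon_0/(2M_0^2).
\end{equation}

Two parameters remain. We first choose $\delta>0$ small, and then a large power of two $K$. In everything that concerns this example, $C$ and the constants in $O(\cdot)$ depend on neither parameter. Constants $C_\delta$ may depend on $\delta$ and $\overline\rho$ but not on $K$, and $o(1)$ refers to $K\to\infty$ with $\delta$ fixed.

Let $\chi_1$ be smooth, odd, of unit norm, non-negative for $x>0$, supported in $\{\delta\leq\mathrm d\leq2\delta\}$, and bounded by $C\delta^{-1/2}$. Define an isometry $J:\R^n\to L^2$ by $Jv_i=\chi_i$, and put
\[
w=(\delta+\cos x)^{1/8},\qquad b_0=w'/w,\qquad G=4\sqrt n\,\Lambda\,w\,|\chi_1|,\qquad a_*=\delta^{-9/16}.
\]
Then $G$ is smooth and even, $\nor G\leq C\delta^{1/8}$, and $\nor G_\infty\leq C\delta^{-3/8}$.

For odd $m\geq1$, let $e_m=\sqrt{2/\pi}\sin mx$ and $\tilde e_m=\sqrt{2/\pi}\cos mx$. These are orthonormal bases of the odd and the even functions, respectively. Let $\mathcal O^s$ be the space of odd functions with squared norm $\sum m^{2s}\ip f{e_m}^2$. Then $\mathcal O^1$ consists of the odd $\h^1$ functions, with norm $\nor{f'}$, and $\mathcal O^s\subset C^0(\overline\Omega)$ for $s>\frac12$. Let $\Pi$ project onto the $e_m$ with $m<K$. For $2^j\geq K$, let $\Pi^j$ project onto those with $2^j\leq m<2^{j+1}$. The map $\tilde J=\Pi J(J^*\Pi J)^{-1/2}$ is an isometry into $\ran\Pi$, and $\tilde J=J+o(1)$ as a map into $\mathcal O^1$. Set $u^0=\tilde J\xi^0$.

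Let $S$ be a smooth odd function, concave on $[0,\infty)$, with $S'>0$, $S''$ bounded, $|S|\leq2a_*$, and $S(a)=a$ for $|a|\leq a_*$. Writing $u=a+u^0(x)$, define
\[
b(x,a)=b_0(x)+G(x)S(u),\qquad c(x,a)=\tfrac12S(u)^2\quad\text{or}\quad c(x,a)=\tfrac12u^2 .
\]
The first cost is bounded and the second is coercive. In both cases $V=0$, and the unique optimal action is $u^*=-u^0$. The derivative $\partial_ah$ equals $S'(u)(Gp+S(u))$ or $S'(u)(Gp+u/S'(u))$. The second factor is strictly increasing in $u$, so Assumption \ref{as:fos} holds.

We have $|b_0|\leq\frac18|\tan x|\leq1/(8\mathrm d)$. Also $|GS|\leq C\delta^{-15/16}\leq1/(8\mathrm d)$ on the support of $G$, for small $\delta$. Hardy's inequality $\nor{f/\mathrm d}\leq2\nor{f'}$ therefore gives, for every feedback control,
\begin{equation}\label{hardy}
|\ip{f}{bf'}|\leq\tfrac12\nor{f'}^2,\qquad f\in\h_0^1 .
\end{equation}
Since $\nor f\leq\nor{f'}$, Assumption \ref{as:mono} holds with $\kappa_0=\frac12$.

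For odd continuous $u$, the odd solution of $p'+(b_0+Gu)p+\frac12u^2=0$ is
\begin{equation}\label{pu}
p^u(x)=-\frac1{2w(x)}\int_0^xw(y)u(y)^2\exp\Big(-\int_y^xGu\Big)dy .
\end{equation}
Let $\overline g$ be the even trigonometric polynomial that vanishes on $\partial\Omega$ and satisfies $\overline g'=\Pi p^{u^0}$.

\subsection{The networks}
Let $\mathsf M=\mathrm{diag}(1,\dots,n)$ and $\mathcal T=\sum_j2^{-20j}\Pi^j$. On odd functions define
\[
\A_o=\tilde J\mathsf M\tilde J^*+(\Pi-\tilde J\tilde J^*)+\mathcal T,\qquad\mathcal D=K\Pi+\mathcal T,
\]
and write $\mathcal De_m=\lambda_me_m$. With $A_o$ the kernel of $\A_o$, we wish to realize
\[
A(x,y)=A_o(x,y)+\sum_m\frac{\lambda_m}{m^2}\,\frac{\tilde e_m(x)}{\cos x}\,\frac{\tilde e_m(y)}{\cos y}.
\]
For this kernel, $\A=\A_o$ on odd functions and $\B\tilde e_m=\lambda_mm^{-2}\tilde e_m$. In particular, $u^*\in\ran\A$ and $V-\overline g\in\ran\B$.

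The quotient $\cos mx/\cos x$ is a signed sum of $m$ exponentials with frequencies of modulus less than $m$. After diagonalizing $\A_o$ on $\ran\Pi$, we can therefore write $A(x,y)=\sum_{l\geq1}\phi_l(x)\phi_l(y)$, where the $\phi_l$ are trigonometric polynomials with $\sup_ll^6\nor{\phi_l}_{C^4(\R)}<\infty$. Let $\pi_l\propto l^{-3}$ be a probability distribution, and let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $\overline\Omega$. Take
\[
\sigma(x)=\sum_{l\geq1}\pi_l^{-1/2}(\chi\phi_l)(x-4l),\qquad\mathsf c=0,\qquad\mathsf w=1,\qquad\mathbb P(\mathsf b=4l)=\pi_l .
\]
Then $\sigma\in C^\infty\cap C_b^4$, $\E|\mathsf b|<\infty$, and the neural tangent kernel is $A$. The $\phi_l$ have the same span as the Neumann eigenfunctions of $\Omega$, and the $\eta\phi_l$ have the same span as the Dirichlet eigenfunctions. Thus Assumption \ref{as:net} holds.

\section{Proofs of Results}\label{sec:proofs}

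We use $\tau_t$ as the time variable. Thus $\omega\equiv1$, and the actor's learning rate is $\rho_t$. Constants $C$ may change from line to line. We abbreviate
\[
q_t=Q_t-\overline g,\qquad e_t=Q_t-V,\qquad r_t=\g^{U_t}Q_t,\qquad H'_t=\partial_uH(U_t,Q_t),\qquad\Av f=\limsup_{T\to\infty}\frac1T\int_0^Tf_t\,dt .
\]
Both $q_t$ and $e_t$ lie in $\h_0^1$.

The operators $\A:L^1\to C^0$ and $\B:L^1\to C^2$ are bounded. By Assumption \ref{as:net}, $\A$ is positive and injective on $L^2$, so its range is dense. Let $\Psi=\eta\,\nabla_{\mathsf c,\mathsf w,\mathsf b}(\mathsf c\sigma(\mathsf w\cdot x+\mathsf b))$. Then $\B r=\E[\ip r\Psi\cdot\Psi]$ and $\E\nor\Psi_{C^1}^2<\infty$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{rkhs}
\nor{\B r}_{C^1}\leq C\ip r{\B r}^{1/2}.
\end{equation}

The convergence theorems rest on three lemmas. The first shows that, on average, the critic stays near a finite-dimensional space.

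\begin{lemma}[Critic estimates]\label{lem:critic}
There is an $\fa$-orthonormal basis $(\psi_i)$ of $\h^1_0$, with projections $\Pi_n$ onto the span of $\psi_1,\dots,\psi_n$, for which the following holds. Let $\dot q_t=\B r_t$ and $q_0=0$, where $r$ is any piecewise continuous path in $L^2$. Then $\na{\dot q_t}\leq C\nor{r_t}_{-1}$, and:
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $T$,
\[
\int_0^T\ip{\overline g+q_t-V}{r_t}\,dt\geq-C_\epsilon-\epsilon\int_0^T\nor{r_t}_{-1}dt .
\]
\item[(b)] If $\ip{r_t}\psi=-\fa(q_t,\psi)+\ip{f_t}\psi$ for all $\psi\in\h_0^1$, then
\[
\int_0^T\na{q_t-\Pi_nq_t}^2dt\leq\epsilon_n^2\int_0^T\nor{f_t}^2dt,
\]
where $\epsilon_n\to0$ depends only on the basis.
\end{enumerate}
\end{lemma}

\begin{proof}
The covariance operator $\mathcal S\psi=\E[\fa(\psi,\Psi)\cdot\Psi]$ is compact, self-adjoint and non-negative on $(\h_0^1,\fa)$. If $\mathcal S\psi=0$, then by continuity $\psi$ is orthogonal to $\eta\sigma(\mathsf w\cdot x+\mathsf b)$ throughout the support of $(\mathsf w,\mathsf b)$. Assumption \ref{as:net} then gives $\psi=0$. Let $(\psi_i)$ be an orthonormal eigenbasis, with eigenvalues $s_i>0$. The identity $\fa(\B r,\psi)=\ip r{\mathcal S\psi}$ gives the bound on $\dot q$. It also shows that $\xi_i=\fa(q,\psi_i)$ satisfies
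\[
\dot\xi_i=s_i\ip r{\psi_i},\qquad\xi_i(0)=0 .
\]

For (a), choose a finite sum $v=\sum v_i\psi_i$ with $\na{V-\overline g-v}\leq\epsilon$. For all large $n$,
\[
\int_0^T\ip{\Pi_nq_t-v}{r_t}dt=\sum_{i\leq n}\frac{(\xi_i(T)-v_i)^2-v_i^2}{2s_i}\geq-\sum_i\frac{v_i^2}{2s_i}.
\]
Let $n\to\infty$, and then replace $v$ by $V-\overline g$.

For (b), we have $s_i^{-1}\frac d{dt}\xi_i^2\leq-\xi_i^2+\ip f{\psi_i}^2$, so $\int_0^T\xi_i^2\leq\int_0^T\ip f{\psi_i}^2$. Moreover $\sum_{i>n}\ip f{\psi_i}^2\leq\epsilon_n^2\nor f^2$, where $\epsilon_n=\sup\{\nor\psi:\na\psi=1,\ \Pi_n\psi=0\}$. This tends to zero because $\h_0^1$ embeds compactly in $L^2$.
\end{proof}

For a coercive cost, $c\geq C^{-1}|a|^2-C$, and every minimizer of $h(x,\cdot,p)$ has size at most $C(1+|p|)$. Fix $C_0\geq\nor{u^*}_\infty$, chosen to exceed this last constant in the coercive case. Define the continuous function
\[
\Gamma(x,a,p)=\Big(h(x,a,p)-\min_{|a'|_\infty\leq C_0(1+|p|)}h(x,a',p)\Big)^+ .
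\]
Then $\Gamma(x,a,p)\geq h(x,a,p)-h(x,u^*(x),p)$, and $\Gamma=h-\min_ah$ in the coercive case. Put $\Gamma_t=\Gamma(\cdot,U_t,\nabla Q_t)$. Since $b$ is bounded,
\begin{equation}\label{zeta}
\zeta(\cdot,U_t)\leq\Gamma_t+C|\nabla e_t| .
\end{equation}

\begin{lemma}[A target for the actor]\label{lem:target}
There is a continuous function $\Theta\geq0$ on $\Omega\times\R^k\times\R^d$ that is positive wherever $\Gamma$ is, satisfies $\Theta\leq C(1+|a|^2)$, and is Lipschitz in $p$ with constant $C(1+|a|)$, such that the following holds. For each $\delta\in(0,1]$ there is a Borel map $\hat a(x,p)$ with $|\hat a|\leq C(1+|p|)/\delta$ and
\begin{equation}\label{target}
(a-\hat a(x,p))\cdot\partial_ah(x,a,p)\geq\Theta(x,a,p)-\delta|a|^2\qquad\text{for all }a .
\end{equation}
For a coercive cost, we also have $\Theta\geq C^{-1}|a|^2$ whenever $|a|\geq C(1+|p|)$.
\end{lemma}

\begin{proof}
It suffices to treat $k=1$, since the general case follows by summing over the coordinates. Fix $(x,p)$ and let $P=1+|p|$. As a function of $a$, $h$ satisfies $|h''|\leq CP$ and $-CP\leq h\leq C(P+a^2)$. The elementary inequality $|h'|^2\leq2\nor{h''}_\infty(h-\inf h)$ gives
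\begin{equation}\label{slope}
|h'(a')|\leq C_1P(1+|a|)\qquad\text{whenever }h(a')\leq h(a).
\end{equation}
Let $\hat a$ be the least minimizer of $h$ on the interval $|a|\leq(C_0+2C_1)P/\delta$.

Suppose first that $h(a)<h(\hat a)$. Then $\Gamma=0$, $a$ lies outside this interval, and $h(a)<h(0)$. By \eqref{slope}, $|(a-\hat a)h'(a)|\leq2C_1P|a|\leq\delta a^2$.

Suppose next that $h(a)\geq h(\hat a)$. Then $h\leq h(a)$ between $\hat a$ and $a$, since a higher interior maximum would violate Assumption \ref{as:fos}. Thus $(a-\hat a)h'(a)\geq0$, and \eqref{slope} gives $\Gamma\leq C_1P(1+|a|)|a-\hat a|$.

In both cases \eqref{target} holds with
\[
\Theta_0=\min\Big\{1,\frac{\Gamma\,|\partial_ah|}{C_1P(1+|a|)}\Big\},
\]
which is positive where $\Gamma>0$ by Assumption \ref{as:fos}. Set $\Theta(x,a,p)=\inf_{p'}\{\Theta_0(x,a,p')+|p-p'|\}$. This function is continuous, $1$-Lipschitz in $p$, at most $\Theta_0$, and positive where $\Theta_0$ is.

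For a coercive cost, $\hat a$ is a global minimizer, so $|\hat a|\leq C_0P$. Hence $(a-\hat a)h'(a)\geq c_*a^2-CP|a|-CP^2\geq\frac{c_*}2a^2$ for $|a|\geq C_2P$, with $C_2$ large. In this case we replace $\Theta$ by its maximum with $\frac{c_*}2((|a|-C_2P)^+)^2$.
\end{proof}

Put $\theta_t=\int\Theta(\cdot,U_t,\nabla Q_t)d\mu$. The function $\Theta$ is bounded away from zero on the compact set where $\dist(x,\partial\Omega)\geq1/L$, $|a|,|p|\leq L$ and $\Gamma\geq\epsilon$. By Chebyshev's inequality, for all $L,\epsilon>0$,
\begin{equation}\label{bad}
\mu\{\Gamma_t>\epsilon\}\leq C_{L,\epsilon}\,\theta_t+\mu\{\dist(\cdot,\partial\Omega)<1/L\}+L^{-2}\big(\nor{U_t}^2+\nor{\nabla Q_t}^2\big).
\end{equation}

The third lemma replaces $\hat a(\cdot,\nabla Q_t)$ by a target in the range of $\A$ that depends smoothly on finitely many coordinates of the critic.

\begin{lemma}[Actor tracking]\label{lem:track}
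Fix $M\geq1$. For $\epsilon\in(0,1)$ and $n\geq1$ there are constants $C_\epsilon$ and $C_{\epsilon,n}$, independent of $\rho$, and a $C^1$ function $\mathcal N_t\geq0$ with $\mathcal N_0\leq C_{\epsilon,n}$, such that whenever $\nor{U_t}\leq M$,
\[
\theta_t\leq\epsilon\big(1+\na{q_t}^2\big)+C_\epsilon\na{q_t-\Pi_nq_t}+\frac1{\rho_t}\Big(-\dot{\mathcal N}_t+C_{\epsilon,n}\na{\dot q_t}\Big).
\]
The constant $C_\epsilon$ does not depend on $n$.
\end{lemma}

\begin{proof}
We construct a compactly supported $C^1$ map $v:\ran\Pi_n\to L^2$ such that, for all $\nor U\leq M$ and $Q=\overline g+q$ with $q\in\h_0^1$,
\begin{equation}\label{static}
\ip{U-\A v(\Pi_nq)}{\partial_uH(U,Q)}\geq\int\Theta(\cdot,U,\nabla Q)d\mu-\epsilon\big(1+\na q^2\big)-C_\epsilon\na{q-\Pi_nq}.
\end{equation}
We have $\nor{\partial_uH(U,Q)}\leq C(1+\na q)$ and $\int\Theta\,d\mu\leq C$. So there is $M'$, independent of $n$, such that \eqref{static} holds with the value $v=0$ when $\na{\Pi_nq}>M'$.

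Now let $q^0\in\ran\Pi_n$ satisfy $\na{q^0}\leq M'$. Apply Lemma \ref{lem:target} with $\delta=\epsilon/(2M^2)$, and let $a^0=\hat a(\cdot,\nabla(\overline g+q^0))$. Then $\nor{a^0}\leq C(1+M')/\delta$. We integrate \eqref{target} at $p=\nabla(\overline g+q^0)$ and use the Lipschitz dependence of $\partial_ah$ and $\Theta$ on $p$. This gives
\[
\ip{U-a^0}{\partial_uH(U,Q)}\geq\int\Theta(\cdot,U,\nabla Q)d\mu-\frac\epsilon2-C_\epsilon\na{q-q^0},
\]
with $C_\epsilon$ independent of $n$ and $q^0$. Since $\A$ has dense range, we can replace $a^0$ by some $\A v^0$ at a cost of at most $\frac\epsilon4(1+\na q^2)$. Then \eqref{static} holds with the value $v^0$ when $\na{\Pi_nq-q^0}<\epsilon/(4C_\epsilon)$.

Finitely many of these neighborhoods cover the closed ball of radius $M'$ in $\ran\Pi_n$. Inequality \eqref{static} is affine in $v$. A smooth partition of unity, subordinate to these neighborhoods and the exterior of the ball, therefore gives the required map.

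Let $v_t=v(\Pi_nq_t)$ and $Y_t=-\int_0^t\rho_sH_s'ds$, so that $U_t=\A Y_t$. Put $\mathcal N_t=\frac12\ip{Y_t-v_t}{\A(Y_t-v_t)}$. Then
\[
\rho_t\ip{U_t-\A v_t}{H'_t}=-\dot{\mathcal N}_t-\ip{U_t-\A v_t}{\dot v_t}\leq-\dot{\mathcal N}_t+C_{\epsilon,n}\na{\dot q_t}.
\]
Combining this with \eqref{static} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:exist}}]
The vector field is Lipschitz on bounded subsets of $C^2\times C^0$, locally uniformly in time, so there is a unique maximal solution. Let $\ell_t=\int_0^t\nor{\dot Q_s}_{C^2}ds$. Since $\A\geq0$,
\begin{equation}\label{descent}
\frac d{dt}\int h(\cdot,U_t,\nabla Q_t)d\mu=-\rho_t\ip{H'_t}{\A H'_t}+\int b(\cdot,U_t)\cdot\nabla\dot Q_t\,d\mu\leq C\dot\ell_t .
\end{equation}
As $c$ is bounded below, it follows that $\nor{c(\cdot,U_t)}_{L^1}\leq C(1+\ell_t)$. Hence $\dot\ell_t\leq C\nor{r_t}_{L^1}\leq C(1+\ell_t)$, and Gronwall's inequality gives the stated bound. Finally, $\nor{\dot U_t}_{C^0}\leq C\rho_t(1+\nor{U_t}_{C^0}+\nor{Q_t}_{C^1})$, so the solution is global.
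\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:wide}}]
We localize the argument of \cite{CHJS}. Let $X_t=\nor{Q_t^N-Q_t}_{\h^2}+\nor{U_t^N-U_t}$. Independence and centering give $\E X_0^2\leq CN^{1-2\beta}$. We work on $[0,T]$ up to the first time at which $X_t\geq1$.

The functions $r_t$ and $H_t'$ are uniformly bounded, so clipping leaves them unchanged for large $N$. Since $|c(x,a)-c(x,a')|\leq C(1+|a|+|a'|)|a-a'|$, their clipped finite-width counterparts differ from them by at most $CX_t$ in $L^1$. It follows that each output weight, and then each inner parameter, moves by at most $CN^{\beta-1}$.

The finite-width outputs obey \eqref{flow} with clipping and with empirical kernels in place of $A$ and $B$. These kernels, and their derivatives up to order two in one variable, change uniformly by at most $CN^{\beta-1}\cdot\frac1N\sum_i(1+|\mathsf w_0^i|^2)$. At time zero they converge uniformly to the corresponding derivatives of $A$ and $B$, by the law of large numbers in $C^0(\overline\Omega^2)$. Hence $X_t\leq\epsilon^N+C\int_0^tX_sds$, where $\epsilon^N\to0$ in probability. Gronwall's inequality shows that $X$ stays below $1$ with probability tending to one, and proves the claim.
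\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fast}}]
\emph{Step 1: bounds on the critic.} Let $\zeta_t=\zeta(\cdot,U_t)$, which is bounded in $L^2$ by hypothesis. Since $r_t=L^{U_t}e_t+\zeta_t$, we have $\nor{r_t}_{-1}\leq C(1+\na{e_t})$ and $\ip{e_t}{r_t}\leq-\kappa\na{e_t}^2+C\na{e_t}$. Lemma \ref{lem:critic}(a) with $\epsilon=1$ gives $\Av\na e^2<\infty$. Hence
\begin{equation}\label{apriori}
\Av\big(\na q^2+\na{\dot q}^2+\nor r_{-1}^2\big)<\infty .
\end{equation}
By \eqref{parts} and the identity $r_t=L^{U_t}q_t+\g^{U_t}\overline g$, part (b) applies with $\nor{f_t}\leq C(1+\na{q_t})$. Thus $\Av\na{q-\Pi_nq}\leq C\epsilon_n$.

\emph{Step 2: the actor becomes greedy.} Since $\mathcal N\geq0$ and $1/\rho$ is non-increasing, integration by parts gives $-\int_0^T\dot{\mathcal N}_t\rho_t^{-1}dt\leq\mathcal N_0/\rho_0$. Also $\Av(\na{\dot q}/\rho)=0$, by \eqref{apriori}, the Cauchy--Schwarz inequality and $\rho_t\to\infty$. Lemma \ref{lem:track} therefore yields
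\[
\Av\theta\leq C\epsilon+CC_\epsilon\epsilon_n .
\]
Letting $n\to\infty$ and then $\epsilon\to0$ shows that $\Av\theta=0$. We average \eqref{bad} and let $L\to\infty$ to get
\begin{equation}\label{greedy}
\Av\mu\{\Gamma_t>\epsilon\}=0\qquad\text{for every }\epsilon>0 .
\end{equation}

\emph{Step 3: convergence.} Fix $\epsilon>0$. We have the pointwise relations
\[
r_t=L^{U_t}e_t+\zeta_t,\qquad r_t\leq L^{u^*}e_t+\Gamma_t .
\]
Let $\tilde u_t=u^*$ on $\{e_t>0,\ \Gamma_t\leq\epsilon\}$, and $\tilde u_t=U_t$ elsewhere. Because $\zeta_t\geq0$,
\[
e_tr_t\leq e_tL^{\tilde u_t}e_t+\epsilon|e_t|+|e_t|\zeta_t\one_{\{\Gamma_t>\epsilon\}} .
\]
Choose $s\in(2,\infty)$ with $\h_0^1\subset L^s$. The last term has integral at most $C\na{e_t}\,\mu\{\Gamma_t>\epsilon\}^{1/2-1/s}$ by H\"older's inequality. So \eqref{coer} gives
\[
\ip{e_t}{r_t}\leq-\tfrac\kappa2\na{e_t}^2+C\epsilon^2+C\mu\{\Gamma_t>\epsilon\}^{1-2/s}.
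\]
By Lemma \ref{lem:critic}(a) and \eqref{apriori}, $\Av(-\ip er)\leq0$. With \eqref{greedy} and Jensen's inequality, we obtain $\Av\na e^2\leq C\epsilon^2$. Hence $\Av\na e^2=0$. Finally, \eqref{zeta} gives
\[
\int\zeta_t\,d\mu\leq C\epsilon+C\na{e_t}+\nor{\zeta_t}\,\mu\{\Gamma_t>\epsilon\}^{1/2},
\]
so $\Av\int\zeta_t\,d\mu=0$ as well.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:coercive}}]
\emph{Step 1: choice of $\rho_*$.} Let $D_t=\int\Gamma_t\,d\mu$. We claim that for all $T\geq1$ and $\epsilon>0$ there is a number $\rho(T,\epsilon)$ such that, for every non-decreasing $\rho$,
\begin{equation}\label{claim}
1\leq t\leq T\ \text{ and }\ \rho_{t-1}\geq\rho(T,\epsilon)\quad\Longrightarrow\quad D_t\leq\epsilon .
\end{equation}
Constants in this step depend on $T$ but not on $\rho$. By Lemma \ref{lem:exist} and coercivity, $\nor{U_t}$, $\nor{Q_t}_{C^2}$ and $\nor{\dot Q_t}_{C^2}$ are bounded on $[0,T]$. In particular, $q_t$ stays in a fixed compact subset of $\h_0^1$, on which $\Pi_n$ converges uniformly to the identity.

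Given $\epsilon'>0$, we can therefore make the first two terms in Lemma \ref{lem:track} sum to at most $\epsilon'$. Multiplying by $\rho$ and integrating gives
\[
\int_0^t\rho_s\theta_sds\leq C_{\epsilon'}+\epsilon'\int_0^t\rho_sds .
\]
For $\ell\in(0,1]$, monotonicity implies $\int_0^t\rho\leq(T/\ell)\int_{t-\ell}^t\rho$. Hence some $s\in[t-\ell,t]$ satisfies
\[
\theta_s\leq\frac{C_{\epsilon'}}{\ell\rho_{t-1}}+\frac{\epsilon'T}\ell .
\]

For bounded $p$, the last assertion of Lemma \ref{lem:target} gives $\Gamma\leq C+C\Theta$. Thus $D_s\leq\delta\mu(\Omega)+C\mu\{\Gamma_s>\delta\}+C\theta_s$ for every $\delta>0$. Taking $\delta$ small and $L$ large in \eqref{bad}, we get $D_s\leq\epsilon/2+C_\epsilon\theta_s$. Also $D_t\leq D_s+C\ell$, by \eqref{descent} and because $\min_ah$ is Lipschitz in $p$. Choosing $\ell$, then $\epsilon'$, and then $\rho(T,\epsilon)$ proves \eqref{claim}.

Let $\rho_*$ be positive, continuous and non-decreasing, with $\rho_*(j)\geq\rho(j+2,e^{-j-2})$ for all integers $j\geq0$. Under the hypothesis of the theorem, $D_t\leq e^{-t}$ for all large $t$.

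\emph{Step 2: comparison with an exact actor.} Let $F(Q)=\min_a\g^aQ$, so that $r_t=F(Q_t)+\Gamma_t$ and $F(V)=0$. Let $Q,Q'$ have boundary value $g$, each being either $V$ or an element of $C^2(\overline\Omega)$. Take $u$ to be a minimizer for $Q'$ on $\{Q>Q'\}$ and a minimizer for $Q$ elsewhere. Then $(Q-Q')(F(Q)-F(Q'))\leq(Q-Q')L^u(Q-Q')$ pointwise. By \eqref{coer} and \eqref{parts},
\begin{equation}\label{Fmono}
\ip{Q-Q'}{F(Q)-F(Q')}\leq-\kappa\na{Q-Q'}^2,\qquad\nor{F(Q)-F(Q')}_{-1}\leq C\na{Q-Q'} .
\end{equation}

Fix a large $t_0$. Let $\tilde Q=Q$ on $[0,t_0]$, and afterwards let $\frac d{dt}\tilde Q=\B F(\tilde Q)$. This equation is globally Lipschitz on $C^2(\overline\Omega)$. We have $Q_t-\tilde Q_t=\B Y_t$ with $Y_t=\int_{t_0}^t(r_s-F(\tilde Q_s))ds$. By \eqref{Fmono} and \eqref{rkhs},
\[
\frac d{dt}\ip{Y_t}{\B Y_t}\leq2\ip{\B Y_t}{\Gamma_t}\leq C\ip{Y_t}{\B Y_t}^{1/2}D_t .
\]
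Consequently $\sup_t\nor{Q_t-\tilde Q_t}_{C^1}\leq Ce^{-t_0}$, with $C$ independent of $t_0$.

\emph{Step 3: convergence of the comparison flow.} Let $z_t=\tilde Q_{t_0+t}-V$. Lemma \ref{lem:critic}(a), applied to $\tilde Q-\overline g$, and \eqref{Fmono} give $\kappa\int_0^T\na z^2\leq C_{\epsilon,t_0}+C\epsilon\int_0^T\na z$ for every $\epsilon>0$. Hence $\Av\na z^2=0$.

For $\ell>0$, put $Y^\ell_t=\int_t^{t+\ell}F(V+z_s)ds$, so that $\B Y_t^\ell=z_{t+\ell}-z_t$. By \eqref{Fmono},
\[
\frac d{dt}\ip{Y_t^\ell}{\B Y^\ell_t}\leq-2\kappa\na{z_{t+\ell}-z_t}^2 .
\]
We multiply by $t^2/\ell^2$, integrate by parts, and let $\ell\to0$. This yields
\[
\kappa\int_0^Tt^2\na{\dot z_t}^2dt\leq\int_0^Tt\,\ip{F(V+z_t)}{\dot z_t}dt\leq C\int_0^Tt\,\na{z_t}\na{\dot z_t}dt .
\]
Thus $\int_0^Tt^2\na{\dot z}^2\leq C\int_0^T\na z^2$, and
\[
T\na{z_T}^2=\int_0^T\big(\na{z_t}^2+2t\,\fa(z_t,\dot z_t)\big)dt\leq C\int_0^T\na{z_t}^2dt=o(T).
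\]
So $z_T\to0$. Since $t_0$ was arbitrarily large, $Q_t\to V$ in $\h^1$. By \eqref{zeta}, $\zeta(\cdot,U_t)\to0$ in $L^1$.

Suppose finally that the optimal action is unique almost everywhere. Every sequence of times tending to infinity has a subsequence along which $\zeta(\cdot,U_t)\to0$ almost everywhere. Along it, $U_t\to u^*$ almost everywhere by coercivity. The bound $|U_t|^2\leq C(1+\zeta(\cdot,U_t))$ gives uniform integrability, and hence convergence in $L^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:osc}}]
\emph{Step 1: a stable circle.} On $\mathbb C^3$, let $(\kappa_1,\kappa_2,\kappa_3)=(\frac18,1,1)$ and consider
\begin{equation}\label{avg}
\dot Y_j=\kappa_j(P_j(Y)-Y_j),\qquad P_1=3\overline Y_1Y_2-2\overline Y_2Y_3,\qquad P_2=Y_1^2,\qquad P_3=Y_1Y_2 .
\end{equation}
This system commutes with the rotations $Y_j\mapsto e^{ij\phi}Y_j$. The orbit $\mathcal C$ of $(1,1,1)$ under these rotations consists of equilibria. At $(1,1,1)$, the linearizations of the real and imaginary parts are
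\[
\begin{pmatrix}1/4&1/8&-1/4\\2&-1&0\\1&1&-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-1/2&5/8&-1/4\\2&-1&0\\1&1&-1\end{pmatrix}.
\]
Their characteristic polynomials are $\lambda^3+\frac74\lambda^2+\frac12\lambda+\frac14$ and $\lambda(\lambda+2)(\lambda+\frac12)$. The roots of the first have negative real part, since $\frac74\cdot\frac12>\frac14$. The zero root of the second belongs to the tangent of $\mathcal C$.

In the quotient by rotations, $\mathcal C$ is therefore an exponentially stable equilibrium. So there are $\ell\in(0,\frac18)$ and $T_0>0$ such that solutions starting within $\ell$ of $\mathcal C$ stay within $\frac18$ of it, and are within $\ell/2$ of it at time $T_0$.

\emph{Step 2: three resonators with one input.} Define the real quadratic form $\mathfrak q(Z)=9|Z|^2+2\,\mathrm{Re}\sum_jP_j(Z)$. Then $|Z|^2\leq\mathfrak q(Z)\leq17|Z|^2$, so $2\leq\mathfrak q\leq68$ within distance $\frac14$ of $\mathcal C$. Suppose that, for a real input $z$,
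\begin{equation}\label{res}
\dot Z_j=(ij\nu-\kappa_j)Z_j+\kappa_jz(t),\qquad|z-\mathfrak q(Z)|\leq\epsilon_1,\qquad\dist(Z(0),\mathcal C)\leq\ell .
\end{equation}
Put $Y_j=e^{-ij\nu t}Z_j$. Then $\mathfrak q(Z)=9|Y|^2+2\,\mathrm{Re}\sum_je^{ij\nu t}P_j(Y)$. Thus $Y$ solves \eqref{avg} up to an error $O(\epsilon_1)$ and finitely many terms of the form $e^{im\nu t}\times(\text{a quadratic in }Y,\overline Y)$ with $m\neq0$.

Along a solution of \eqref{avg}, these terms have integrals $O(1/\nu)$ on intervals of length at most $T_0$, by integration by parts. By Gronwall's inequality, on such an interval $Y$ stays within $C(\epsilon_1+1/\nu)$ of the solution of \eqref{avg} with the same starting point, provided that point is within $\ell$ of $\mathcal C$. Fix $\epsilon_1\in(0,1)$ with $2C\epsilon_1\leq\ell/2$, and let $\nu\geq1/\epsilon_1$. Induction over consecutive intervals shows that $\dist(Z,\mathcal C)\leq\frac14$, and hence $1\leq z\leq69$, for as long as \eqref{res} holds.

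\emph{Step 3: real rates.} The impulse response $\varphi_j(t)=\kappa_je^{(ij\nu-\kappa_j)t}$ has norm $1$ in $L^1(0,\infty)$, and $|\int_0^\infty\varphi_j|\leq1/\nu$. The functions $le^{-lt}$, $l\geq1$, have integral $1$. They span a dense subspace of $L^1(0,\infty)$, by the substitution $y=e^{-t}$ and the Weierstrass theorem. Approximate each $\varphi_j$ to within $1/(2\nu)$, and then adjust one coefficient. This gives $n$ and $\Xi\in\mathbb C^{3\times n}$ with
\[
\Xi\one=0,\qquad\Big\lVert\varphi_j-\sum_{l\leq n}\Xi_{jl}\,le^{-lt}\Big\rVert_{L^1(0,\infty)}\leq\frac2\nu .
\]
Define $R$ by $\xi^\intercal R\xi=\mathfrak q(\Xi\xi)$. Then $R$ is positive semi-definite and $R\one=0$.

For $t<0$, put $z(t)=2\sum_{j=1}^3\cos(j\nu t)$, and let $\xi_l^0=\int_{-\infty}^0le^{ls}z(s)ds$. Given $\xi$ as in the lemma, put $z=\xi^\intercal R\xi$ for $t\geq0$, and let $Z_j(t)=\int_{-\infty}^t\varphi_j(t-s)z(s)ds$. Then $Z$ solves the differential equation in \eqref{res}, and direct integration gives $Z_j(0)=1+O(1/\nu)$. Moreover,
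\begin{equation}\label{xi}
\Big|\xi_l(t)-\int_{-\infty}^tle^{-l(t-s)}z(s)ds\Big|\leq\epsilon_0 .
\end{equation}
If $|z|\leq70$ before time $t$, it follows that $|Z_j(t)|\leq70$ and
\[
|Z_j(t)-(\Xi\xi(t))_j|\leq\frac{140}\nu+\epsilon_0\sum_l|\Xi_{jl}| .
\]
Choose $\nu$ large, and then $\epsilon_0$ small. Then \eqref{res} holds up to time $t$, so $1\leq z(t)\leq69$. By continuity, this bound holds on all of $[0,T]$. Finally, \eqref{xi} gives $|\xi_l|\leq70$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:counter}}]
We use the example and the notation of Section \ref{sec:example}. The operators $\A$ and $\B$ are injective, so any fixed point solves \eqref{hjb} with a minimizing actor. The choice of feedback used for \eqref{Fmono} shows that its critic is $V$, and hence that its actor is $u^*$.

Let $p_t=\partial_xQ_t$ and $u_t=U_t+u^0$. The vector field preserves the set where $Q$ is even and $u$ is odd, so $p_t$ and $u_t$ are odd. Consider an interval $[0,T]$ on which
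\begin{equation}\label{boot}
\nor{u_t}\leq M_0,\qquad\nor{u_t}_\infty\leq a_*,\qquad\nor{p_t-p^{u_t}}\leq1 .
\end{equation}
For small $\delta$ and large $K$, these inequalities are strict at $t=0$. We will show that they remain strict, with all estimates uniform in $T$ and in the schedule.

Let $\mathcal If(x)=\int_0^xf$. For even $r$ we have $\ip r{\tilde e_m}=m\ip{\mathcal Ir}{e_m}$, so $(\B r)'=-\mathcal D\mathcal Ir$. Under \eqref{boot}, for either choice of cost, the flow becomes
\begin{equation}\label{system}
\dot p=-\mathcal D(p+\mathcal If),\qquad f=(b_0+Gu)p+\tfrac12u^2,\qquad\dot u=-\rho_t\,\A_o(u+Gp).
\end{equation}
We repeatedly use the following fact. If $\dot y=-\lambda(t)(y-\phi_t)$ with a scalar $\lambda\geq0$, then $y_t$ is a weighted average of $y_0$ and the past values of $\phi$. Any norm bound on those therefore passes to $y_t$.

\emph{Step 1: the critic is accurate.} By \eqref{boot} and \eqref{pu}, both $\mathcal If$ and $p^u$ are bounded by $C_\delta$ in $\mathcal O^1$. The operator $\mathcal D$ is scalar on the range of $\Pi$ and on the range of each $\Pi^j$. Hence $\nor{\Pi p}_{\mathcal O^1}\leq C_\delta$ and $\nor{\Pi^jp}\leq C_\delta2^{-j}$. It follows that
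\begin{equation}\label{reg}
\nor p_{\mathcal O^{3/4}}\leq C_\delta,\qquad\nor{(I-\Pi)(p-p^u)}\leq C_\delta/K .
\end{equation}

Let $T_uv=v+\mathcal I((b_0+Gu)v)$, so that $p+\mathcal If=T_u(p-p^u)$. Every odd $v$ is the derivative of an even function in $\h_0^1$. Integration by parts and \eqref{hardy} thus give $\ip v{T_uv}\geq\frac12\nor v^2$. Since $\nor{\A_o}\leq n$ and $\rho\leq\overline\rho$, we have $\nor{\dot u}\leq C_\delta$, and \eqref{pu} then gives $\nor{\partial_tp^u}\leq C_\delta$. For $y=\Pi(p-p^u)$ we obtain
\[
\tfrac12\tfrac d{dt}\nor y^2=-K\ip y{T_u(p-p^u)}-\ip y{\partial_tp^u}\leq-\tfrac K2\nor y^2+C_\delta\nor y,\qquad y_0=0 .
\]
Hence $\nor{p-p^u}\leq C_\delta/K$. Interpolating with \eqref{reg} and using $\mathcal O^{5/8}\subset C^0$, we get
\begin{equation}\label{accurate}
\nor{p-p^u}_\infty=o(1).
\end{equation}

\emph{Step 2: the force on the actor.} We have $\nor{Gu}_{L^1}\leq C\delta^{1/8}$, and $w\leq C\delta^{1/8}$ on $\{\mathrm d\leq2\delta\}$. For $x>0$ in the support of $G$, the integral in \eqref{pu} therefore equals $\frac12\ip u{wu}+O(\delta^{1/8})$. Since $J\one=\sqrt n\chi_1$,
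\begin{equation}\label{force}
Gp^u=-\big(\Lambda\ip u{wu}+\vartheta_u(x)\big)J\one,\qquad\nor{\vartheta_u}_\infty\leq C\delta^{1/8}.
\end{equation}

\emph{Step 3: reduction to $n$ coordinates.} Multiplication by $G$ is bounded on $\mathcal O^0$ and $\mathcal O^1$, and so on $\mathcal O^{3/4}$. By \eqref{reg},
\[
\nor{\Pi^j(Gp)}_\infty\leq C2^{j/2}\nor{\Pi^j(Gp)}\leq C_\delta2^{-j/4}.
\]
The component $\Pi^ju$ starts at zero and relaxes toward $-\Pi^j(Gp)$ at a scalar rate, so it obeys the same bound. Thus $(I-\Pi)u$ and $(I-\Pi)(Gp)$ are $o(1)$ in the supremum norm.

The component $(\Pi-\tilde J\tilde J^*)u$ also starts at zero. By \eqref{accurate} and \eqref{force}, it relaxes at the rate $\rho_t$ toward
\[
-(\Pi-\tilde J\tilde J^*)(Gp)=(I-JJ^*)(\vartheta_uJ\one)+o(1),
\]
where the error is uniform in $x$. The right side is at most $C\delta^{1/8}+o(1)$ in $L^2$ and at most $C\delta^{-1/2}+o(1)$ in $L^\infty$. Put $\xi=\tilde J^*u$, so that $|\xi|\leq M_0$. We have shown that
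\begin{equation}\label{reduce}
\nor{u-J\xi}\leq C\delta^{1/8}+o(1),\qquad\nor u_\infty\leq C\delta^{-1/2}+o(1).
\end{equation}

The $\chi_i$ have disjoint supports, $|w-\cos^{1/8}|\leq\delta^{1/8}$, and $\ip{\chi_1}{w\chi_1}\leq C\delta^{1/8}$. So \eqref{bumps} and \eqref{reduce} give
\begin{equation}\label{form}
\big|\Lambda\ip u{wu}-\xi^\intercal R\xi\big|\leq\epsilon_0/2+C\delta^{1/8}+o(1).
\end{equation}
Applying $\tilde J^*$ to the actor equation in \eqref{system}, and using \eqref{accurate}, \eqref{force} and \eqref{form}, we find
\[
\dot\xi_l=\rho_t\,l\,\big(\xi^\intercal R\xi-\xi_l+d_l\big),\qquad|d_l|\leq\epsilon_0/2+C\delta^{1/8}+o(1),\qquad\xi(0)=\xi^0 .
\]

\emph{Step 4: conclusion.} Choose $\delta$ small and then $K$ large, so that $|d_l|\leq\epsilon_0$. Lemma \ref{lem:osc}, applied in the time variable $\int_0^t\rho$, gives $\xi^\intercal R\xi\geq1$ and $|\xi|\leq70\sqrt n$. By \eqref{reduce}, $\nor u\leq M_0-1$ and $\nor u_\infty\leq a_*/2$, since $\delta^{-1/2}/a_*=\delta^{1/16}$. Together with \eqref{accurate}, this makes all three inequalities in \eqref{boot} strict. By continuity they hold for all time. In particular, the trajectory is bounded in $C^1\times C^0$.

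For the actor, $\nor{U_t-u^*}=\nor{u_t}\geq|\xi|\geq\Lambda^{-1/2}$. For the critic, \eqref{pu} shows that $xp^u(x)\leq0$ everywhere. By \eqref{form}, the bracket in \eqref{force} is at least $\frac12$, so $|p^u|\geq1/(8\Lambda w)$ wherever $\chi_1\neq0$. Hence $-\int xp^u\,dx\geq c_\delta$ for some $c_\delta>0$ independent of $K$. For large $K$, \eqref{accurate} now gives
\[
\int_\Omega(Q_t-V)\,dx=-\int_\Omega x\,p_t(x)\,dx\geq c_\delta/2\qquad\text{for all }t\geq0 .\qedhere
\]
\end{proof}

\end{document}
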